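\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{prop}{\textbf{Proposition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{definition}{\textbf{Definition}}
\newcommand{\done}{\hfill$\blacksquare$}
\allowdisplaybreaks

\begin{document}

\title{Rate Region of Exact-Repair Regenerating Codes for $k\le 6$, and Its First Two Segments for All Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $(n,k,d)$ exact-repair regenerating codes whose storage and repair functions may be nonlinear. Elyasi and Mohajer conjectured that the optimal storage-bandwidth tradeoff is that of cascade codes, which consists of $k-1$ line segments. We prove this for $k=5$ and $k=6$, for all $n$ and $d$. For every $(n,k,d)$ with $k\ge4$, we prove it on the two segments nearest to the minimum bandwidth point. These two segments span at least two thirds of the storage interval between the extreme points. The converse uses auxiliary random variables to measure the overlap among the messages sent by one helper, and combines inequalities that repair different numbers of nodes. For $k\ge7$ and $d>k$, the $k-5$ middle segments are not settled here.
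\end{abstract}

\section{Introduction}

In the regenerating code model of Dimakis {\em et al.} \cite{Dimakis}, a file of size $B$ is spread over $n$ nodes of capacity $\alpha$. Any $k$ nodes determine the file, and a lost node is rebuilt by downloading $\beta$ units from each of any $d$ others. Under functional repair, the cut-set bound gives the optimal tradeoff between $\alpha$ and $\beta$. Tian \cite{Tian433} determined the $(4,3,3)$ region under exact repair and found it to be strictly smaller. This raised the question of what replaces the cut-set bound in general.

The best known constructions are the cascade codes of Elyasi and Mohajer \cite{Cascade}, who conjectured them to be optimal, and the moulin codes \cite{Moulin}, which have the same parameters. They have $k$ operating points, called modes. Mode $1$ is the minimum bandwidth (MBR) point, and mode $k$ is the minimum storage (MSR) point. We call the line segment between modes $\mu$ and $\mu+1$ {\em segment $\mu$}.

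Tian recently proved the conjecture within the class of linear codes \cite{TianLinear}. For unrestricted codes it is known when $k\le3$ (see \cite{Sasidharan}), when $k=4$ by work of Mohajer \cite{Mohajer}, and when $d=k$ by work of Tian \cite{TianKD}. The linear converse has two ingredients. One is an ordered repair inequality. The other is a deletion inequality for subspaces, which compares the overlap among $m$ messages of a helper with the overlap among $m+1$ of them. We know no entropic counterpart of the second ingredient.

In this work we prove the conjecture for unrestricted codes with $k=5$ and $k=6$. The main step is a converse for segment $2$ that holds for all parameters. It avoids the deletion inequality by repairing only $m$ of the $k$ nodes, for each $m$, and retaining correction terms that keep these shorter inequalities tight. The weights that combine them are obtained from a fixed-point argument. Segments $1$ and $k-2$ have short proofs, which we include because the complete characterization needs them.

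Several tools come from earlier work. The ordered chain rule argument is due to Duursma \cite{Duursma}, and its use with conditionally independent auxiliary variables is due to Tian \cite{TianKD}. Mohajer \cite{Mohajer} applied that technique to the overlap of two messages. Our measure of overlap is a support function of the Gray--Wyner type \cite{GrayWyner}, and it takes the place of the kernel dimensions in \cite{TianLinear}.

Section \ref{sec:def} defines the problem, and Section \ref{sec:main} states the results. Sections \ref{sec:ach} and \ref{sec:conv} treat achievability and the converse, and Section \ref{sec:concl} describes what is left open.

\section{Problem Definition}
\label{sec:def}

\subsection{Exact-Repair Regenerating Codes}

Throughout, $n>d\ge k\ge2$ and $[m]=\{1,\ldots,m\}$.

\begin{definition}
Let $M$ be uniform on a finite set, with $H(M)=B>0$. An $(n,k,d)$ exact-repair code with parameters $(\alpha,\beta,B)$ consists of functions $W_1,\ldots,W_n$ of $M$, each of entropy at most $\alpha$, with two properties.
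\begin{enumerate}
\item Any $k$ of the $W_l$ determine $M$.
\item For every node $j$ and every set of $d$ other nodes $l$, there are functions $S_{l,j}$ of $W_l$, each of entropy at most $\beta$, which together determine $W_j$.
\end{enumerate}
The rate region $\mathcal R$ is the closure of the set of pairs $(\bar\alpha,\bar\beta)=(\alpha/B,\beta/B)$ over all such codes.
\end{definition}

All functions are arbitrary, and $S_{l,j}$ may depend on the set of helpers.

\subsection{Some Further Notation}

For a set $A$ of nodes, write $W_A=(W_j)_{j\in A}$ and $S_{l,A}=(S_{l,j})_{j\in A}$. Put
\begin{align*}
s=d-k+1,\qquad N=d+1=k+s,\qquad D=\alpha-s\beta,\qquad E=k\alpha-B .
\end{align*}
Both $D$ and $E$ vanish at the MSR point. We use $(\beta,D,E)$ as coordinates in place of $(\alpha,\beta,B)$.

\subsection{Review of the Cascade Inner Bound}
\label{sec:review}

The cascade code of mode $\nu\in[k]$ exists for every $n>d$, and has parameters \cite{Cascade}
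\begin{align*}
\alpha_\nu=\sum_{j=0}^{\nu}\binom kj(s-1)^{\nu-j},\qquad
\beta_\nu=\sum_{j=1}^{\nu}\binom{k-1}{j-1}(s-1)^{\nu-j},\qquad
B_\nu=k\alpha_\nu-\binom k{\nu+1}.
\end{align*}
Hence
\begin{align}
D_\nu=\binom{k-1}{\nu},\qquad E_\nu=\binom k{\nu+1},\qquad kD_\nu=(\nu+1)E_\nu. \label{eq:DE}
\end{align}
Let $\mathcal C$ be the region obtained from these codes by space-sharing and by leaving resources unused. It is described by three kinds of inequalities \cite[Theorem 1]{TianLinear}: the bound $E\ge0$, the MBR bound $\binom k2\beta\ge kD-E$, and for each $\mu\in[k-1]$ an inequality $u\alpha+v\beta\ge B$, with $u,v>0$, that is tight at modes $\mu$ and $\mu+1$. For $\mu=k-1$ this last inequality is the cut-set bound $E\ge D$.

\section{Main Result}
\label{sec:main}

For $1\le\mu\le k-2$, the inequality of segment $\mu$ can be written as
\begin{align}
\beta\ge\sum_{g=1}^{\mu+1}\frac{s^{g-1}}{\binom k{g+1}}
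\left[\binom{\mu+1}{g}kD-g\binom{\mu+2}{g+1}E\right]. \tag{$F_\mu$}
\end{align}

\begin{theorem}
\label{thm:all}
For all $n>d\ge k\ge4$, every $(n,k,d)$ exact-repair code satisfies $(F_2)$, that is,
\begin{align*}
\beta\ge\frac{3kD-6E}{\binom k2}+s\,\frac{3kD-8E}{\binom k3}+s^2\,\frac{kD-3E}{\binom k4}.
\end{align*}
For all $n>d\ge k\ge3$, every such code also satisfies $(F_1)$ and $(F_{k-2})$. The corresponding segments of $\mathcal C$ lie on the boundary of $\mathcal R$.
\end{theorem}

\begin{theorem}
\label{thm:six}
For $2\le k\le6$ and all $n>d\ge k$, we have $\mathcal R=\mathcal C$.
\end{theorem}

For $k\ge4$, Theorem \ref{thm:all} gives the optimal bandwidth whenever $\bar\alpha\ge\alpha_3/B_3$. This covers at least two thirds of the interval $[1/k,\alpha_1/B_1]$ between the MSR and MBR points. Indeed,
\begin{align*}
\bar\alpha-\frac1k=\frac{E}{kB},\qquad
\frac{B_\nu}{E_\nu}=\nu+(\nu+1)s\frac{\beta_\nu}{D_\nu},\qquad
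\frac{\beta_3}{D_3}\ge\frac3{k-3}\ge\frac{3\beta_1}{D_1},
\end{align*}
so $B_3/E_3\ge3B_1/E_1$. For $(n,k,d)=(14,10,13)$, more than $88\%$ of the interval is covered.

\section{Achievability Proof}
\label{sec:ach}

The inclusion $\mathcal C\subseteq\mathcal R$ is the result of \cite{Cascade}. We only have to check that $(F_\mu)$ is the inequality of segment $\mu$. Comparing coefficients of $z^{\nu-1}$ in
\begin{align*}
\frac{(1+z)^{k-1}}{1-(s-1)z}=\sum_{g\ge1}(sz)^{g-1}(1+z)^{k-1-g}
\end{align*}
gives
\begin{align}
\beta_\nu=\sum_{g=1}^{\nu}s^{g-1}\binom{k-1-g}{\nu-g},\qquad 1\le\nu\le k-1. \label{eq:beta}
\end{align}
At mode $\nu\in\{\mu,\mu+1\}$, the bracket in $(F_\mu)$ equals $\binom{\nu+1}{g+1}\binom k{\nu+1}$ by (\ref{eq:DE}). The right side of $(F_\mu)$ therefore equals (\ref{eq:beta}). Thus $(F_\mu)$ is tight at both modes. It has the correct direction, because it holds strictly at mode $k$, where $D=E=0$. \done

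The vectors $(D_\mu,E_\mu)$ and $(D_{\mu+1},E_{\mu+1})$ are linearly independent for $\mu\le k-2$. This gives the following fact, which will save us from computing coefficients.

\begin{lemma}
\label{lem:unique}
Let $1\le\mu\le k-2$. An inequality $v\beta\ge uD-wE$ with $v>0$ that is tight at modes $\mu$ and $\mu+1$ is a positive multiple of $(F_\mu)$.
\end{lemma}

\section{Converse Proof}
\label{sec:conv}

\subsection{A Symmetry Reduction}

Keep only the nodes in $[N]$, each repaired from the other $d$. We symmetrize as in \cite{Tian433}. Take an independent copy of the code for every permutation $\pi$ of $[N]$. Let node $l$ store $(W^\pi_{\pi(l)})_\pi$ and send $(S^\pi_{\pi(l),\pi(j)})_\pi$ to node $j$. Relabeling the nodes now only permutes the copies, so it preserves the joint distribution up to a renaming of the values of each variable.

The normalized entropies of the new code are averages of the old ones, and the inequalities describing $\mathcal C$ remain true when $\alpha$ or $\beta$ increases. We may therefore assume that the code is symmetric, with $H(W_l)=\alpha$ and $H(S_{l,j})=\beta$.

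In the following definitions, $\{l\}$, $A$ and $J$ are disjoint, $|A|=i$, $|J|=j$, and $a\in A$:
\begin{align*}
t_i=I(W_l;W_A),\qquad x_i=I(S_{l,a};W_A),\qquad h_i=H(S_{l,A}),\qquad e_{i,j}=I(S_{l,A};W_J).
\end{align*}
By symmetry, these depend only on their subscripts. The chain rule gives
\begin{align}
\sum_{i<m}t_i=m\alpha-H(W_{[m]}),\qquad\text{and in particular}\qquad \sum_{i<k}t_i=E. \label{eq:sumt}
\end{align}
Sums written over $i<m$ start at $i=0$.

\subsection{Overlap Among the Messages of a Helper}

For $\theta\ge0$, $|A|=i$ and $l\notin A$, define
\begin{align*}
\varphi_i(\theta)=\sup_U\Big[\sum_{j\in A}I(S_{l,j};U)-\theta I(W_l;U)\Big],
\end{align*}
where $U$ ranges over finite random variables jointly distributed with $W_l$. Each $S_{l,j}$ is a function of $W_l$, so
\begin{align*}
0\le\varphi_i(\theta)\le i\beta,\qquad \varphi_i(0)=i\beta,\qquad \varphi_i(\theta)=0\ \text{ for } i\le\theta.
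\end{align*}
The choice $U=W_A$ shows that
\begin{align}
\varphi_i(\theta)\ge ix_i-\theta t_i. \label{eq:T}
\end{align}
Subadditivity of entropy given $U$ yields
\begin{align}
\sum_{j\in A}I(S_{l,j};U)-I(W_l;U)\le i\beta-h_i-I(W_l;U|S_{l,A}). \label{eq:one}
\end{align}
Together with the choice $U=S_{l,A}$, this gives $\varphi_i(1)=i\beta-h_i$.

\begin{lemma}
\label{lem:pass}
For each $l\in[N]$, let $U_l$ be the output of an arbitrary finite channel with input $W_l$, the $N$ channels acting independently. Put $U=(U_1,\ldots,U_N)$ and $Y_l=(W_{[l-1]},U)$. Then
\begin{align}
\sum_{l=1}^kI(W_l;Y_l)\le E+\sum_{l=1}^NI(W_l;U_l), \label{eq:cost}
\end{align}
and for every $j\in[k]$,
\begin{align}
I(W_j;Y_j)+\sum_{l=j+1}^kI(S_{l,j};Y_l)\ge D+\sum_{l=j+1}^NI(S_{l,j};Y_j). \label{eq:credit}
\end{align}
\end{lemma}

\noindent{\em Proof.} The first $k$ nodes determine $M$, so the left side of (\ref{eq:cost}) is $k\alpha-H(M|U)=E+I(M;U)$. Since $H(U|M)=\sum_lH(U_l|W_l)$, we have $I(M;U)\le\sum_lI(W_l;U_l)$. This proves (\ref{eq:cost}).

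By exact repair, $W_j$ is determined by $Y_j$ and the messages $S_{l,j}$ with $l>j$. Therefore
\begin{align*}
H(W_j|Y_j)=\sum_{l=j+1}^NI(W_j;S_{l,j}|Y_j,S_{j+1,j},\ldots,S_{l-1,j})
\le\sum_{l=j+1}^NH(S_{l,j}|Y_j)-\sum_{l=j+1}^kH(S_{l,j}|Y_l).
\end{align*}
The inequality holds because $Y_l$ determines $W_j$, $Y_j$ and $S_{j+1,j},\ldots,S_{l-1,j}$. The first sum on the right has $s$ more terms than the second, and (\ref{eq:credit}) follows. \done

With $U$ constant, (\ref{eq:credit}) implies
\begin{align}
t_{j-1}+\sum_{i=j}^{k-1}x_i\ge D+e_{1,j-1},\qquad j\in[k]. \label{eq:R}
\end{align}

\begin{prop}
\label{prop:main}
For $1\le m\le k$ and $\theta\ge1$,
\begin{align}
\sum_{i<m}\varphi_i(\theta-1)&\ge\sum_{i<m}\varphi_i(\theta)+s\varphi_m(\theta)+mD-\theta E, \label{eq:G}\\
\sum_{i<m}\varphi_i(\theta-1)&\ge\sum_{i<m}\varphi_i(\theta)+(N-m)\varphi_m(\theta)
-\sum_{i=m}^{k-1}\big[\varphi_i(\theta)-(i-m)x_i\big]+mD-\theta E, \label{eq:B}\\
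\binom m2\beta&\ge\sum_{i<m}\varphi_i(1)+s\varphi_m(1)+mD-E+\sum_{i<k-m}t_i+s\,e_{m,k-m}. \label{eq:A}
\end{align}
\end{prop}

\noindent{\em Proof.} Write $C_l(X)=\sum_{j\le\min(l-1,m)}I(S_{l,j};X)$. Sum (\ref{eq:credit}) over $j\le m$, use $I(S_{l,j};Y_j)\ge I(S_{l,j};U_l)$, and subtract $\theta$ times (\ref{eq:cost}). This gives
\begin{align}
&\sum_{l=1}^m\big[C_l(Y_l)-(\theta-1)I(W_l;Y_l)\big]+\sum_{l=m+1}^k\big[C_l(Y_l)-\theta I(W_l;Y_l)\big]\nonumber\\
&\qquad\ge\sum_{l=1}^N\big[C_l(U_l)-\theta I(W_l;U_l)\big]+mD-\theta E. \label{eq:master}
\end{align}
The first sum is at most $\sum_{i<m}\varphi_i(\theta-1)$. The term $l=i+1$ of the second sum has two upper bounds. It is at most $\varphi_m(\theta)$ by definition. It is also at most $\varphi_i(\theta)-(i-m)x_i$: adding the $i-m$ terms $I(S_{l,j};Y_l)$ with $m<j\le i$, each at least $x_i$, produces a quantity that is at most $\varphi_i(\theta)$.

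None of these bounds depends on the channels. The channels can be chosen separately, so the supremum of the sum on the right of (\ref{eq:master}) is $\sum_{i<m}\varphi_i(\theta)+(N-m)\varphi_m(\theta)$. The two upper bounds now give (\ref{eq:G}) and (\ref{eq:B}), respectively.

For (\ref{eq:A}), let $Z=[k]\setminus[m]$. Reveal $W_Z$, the messages $S_{l,[l-1]}$ for $l\le m$, and the messages $S_{l,[m]}$ for $l>k$. Nodes $1,\ldots,m$ can then be repaired in this order, which determines $M$. Hence
\begin{align*}
B\le H(W_Z)+\sum_{i<m}h_i+s(h_m-e_{m,k-m}).
\end{align*}
Substituting (\ref{eq:sumt}) and $h_i=i\beta-\varphi_i(1)$ gives (\ref{eq:A}). \done

For $m=k$, inequality (\ref{eq:G}) is an entropic version of the ordered repair inequality in \cite[Proposition 1]{TianLinear}. For small $m$ it is too weak for our purpose, and the extra terms in (\ref{eq:B}) and (\ref{eq:A}) make up the difference.

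\subsection{Segments $1$ and $k-2$}

Let $k\ge3$. With $\theta=m-1$, inequality (\ref{eq:G}) reads
\begin{align*}
\varphi_{m-1}(m-2)\ge s\varphi_m(m-1)+mD-(m-1)E,\qquad 2\le m\le k.
\end{align*}
Starting from $\varphi_1(0)=\beta$ and ending with $\varphi_k(k-1)\ge0$, we obtain
\begin{align*}
\beta\ge\sum_{m=2}^ks^{m-2}\big(mD-(m-1)E\big),
\end{align*}
which is $(F_{k-2})$. Segment $1$ needs one more inequality.

\begin{lemma}
\label{lem:H}
$k\varphi_{k-1}(1)-2\sum_{i<k}\varphi_i(1)\ge kD-2E$.
\end{lemma}

\noindent{\em Proof.} For $j\in[k]$, let $V_j=(S_{l,j})_{l\in[k]\setminus\{j\}}$. For $A\subseteq[k]\setminus\{j\}$ with $|A|=c$, put $v_c=I(W_j;V_j|S_{j,A})$. Exact repair gives $H(W_j|V_j)\le s\beta$, so $v_0\ge D$.

For $j=1,\ldots,k$ in turn, reveal the messages $S_{l,j}$ with $j<l\le k$, and then reveal $W_j$. Each of these messages adds at most $h_j-h_{j-1}$ to the joint entropy. Both $V_j$ and $S_{j,[j-1]}$ are known before $W_j$ is revealed, so $W_j$ adds at most $\alpha-h_{j-1}-v_{j-1}$. The $h$ terms cancel in the total, which leaves $\sum_{c<k}v_c\le E$.

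Now condition on $c$ messages of node $j$. The argument for (\ref{eq:one}), applied with $U=V_j$ to its other $k-1-c$ messages into $[k]$, gives
\begin{align*}
(k-1-c)(h_{c+1}-h_c)-(h_{k-1}-h_c)\ge(k-1-c)(v_c-v_{c+1})-v_c .
\end{align*}
For $c=k-1$ this is read as $0\ge-v_{k-1}$. Summing over $c<k$ yields
\begin{align*}
2\sum_{i<k}h_i-kh_{k-1}\ge kv_0-2\sum_{c<k}v_c\ge kD-2E.
\end{align*}
Substituting $h_i=i\beta-\varphi_i(1)$ proves the lemma. \done

By (\ref{eq:G}) with $(m,\theta)=(k,2)$, we have $\sum_{i<k}\varphi_i(1)\ge kD-2E$. Lemma \ref{lem:H} then gives $k\varphi_{k-1}(1)\ge3(kD-2E)$. Inserting both bounds into (\ref{eq:G}) with $(m,\theta)=(k-1,1)$, we get
\begin{align*}
\binom{k-1}2\beta\ge\Big(1+\frac{3(s-1)}k\Big)(kD-2E)+(k-1)D-E.
\end{align*}
By (\ref{eq:DE}), and since $\beta_1=1$ and $\beta_2=d-1$, this is tight at modes $1$ and $2$. It is therefore $(F_1)$.

\subsection{Test Values}

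To apply Lemma \ref{lem:unique} to longer combinations, we attach the following numbers to mode $\nu$:
\begin{gather}
(\beta,D,E)=(\beta_\nu,D_\nu,E_\nu),\qquad t_i=\binom i\nu,\qquad x_i=\binom{i-1}{\nu-1},\qquad e_{i,j}=0,\nonumber\\
\varphi_i(\nu)=0,\qquad\varphi_i(\nu-1)=\binom i\nu,\qquad\varphi_i(\nu-2)=(d-i)\binom i{\nu-1}+2\binom i\nu. \label{eq:test}
\end{gather}
They are used only for formal substitution, and need not be the entropies of any code. Call a linear inequality {\em $\mu$-tight} if it becomes an equality under (\ref{eq:test}) for both $\nu=\mu$ and $\nu=\mu+1$. Nonnegative combinations of $\mu$-tight inequalities are $\mu$-tight.

\begin{lemma}
\label{lem:tight}
Let $2\le\mu\le k-2$. The relations $\sum_{i<k}t_i=E$, $t_i\ge0$ for $i<\mu$, and (\ref{eq:R}) are $\mu$-tight. So are (\ref{eq:T}) and (\ref{eq:B}) with $\theta=\mu$. Inequality (\ref{eq:A}) is $2$-tight.
\end{lemma}

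\noindent{\em Proof.} The first three claims are immediate from Pascal's rule. For (\ref{eq:T}), both sides equal $(\nu-\mu)\binom i\nu$.

For (\ref{eq:B}), the test values satisfy $\sum_{i=m}^{k-1}(i-m)x_i=(k-m)D-E+\binom m{\nu+1}$. Using (\ref{eq:DE}), the right side becomes
\begin{align*}
\binom m{\nu+1}+(\nu-\mu)\left[2\binom m{\nu+1}+(N-m)\binom m\nu\right].
\end{align*}
For $\nu=\mu$, the left side is $\binom m{\nu+1}$. For $\nu=\mu+1$, writing $d-i=(N-m)+(m-1-i)$ shows that the left side is
\begin{align}
\sum_{i<m}\varphi_i(\nu-2)=(N-m)\binom m\nu+3\binom m{\nu+1}. \label{eq:sumphi}
\end{align}
The two sides agree in both cases.

For (\ref{eq:A}), Vandermonde's identity gives
\begin{align*}
mD-E+\sum_{i<k-m}t_i=\sum_{j\ge2}(j-1)\binom mj\binom{k-m}{\nu+1-j}.
\end{align*}
For $\nu=2$, the right side of (\ref{eq:A}) is thus $(N-m)\binom m2+3\binom m3=(d-1)\binom m2=\beta_2\binom m2$. For $\nu=3$, by (\ref{eq:sumphi}), it is
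\begin{align*}
\left[s(d-m)+\binom{k-m}2\right]\binom m2+3(N-m)\binom m3+6\binom m4
=\left[s^2+(k-3)s+\binom{k-2}2\right]\binom m2 ,
\end{align*}
which is $\beta_3\binom m2$ by (\ref{eq:beta}). \done

\subsection{Eliminating the Auxiliary Quantities}

Fix $2\le\mu\le k-2$ and weights $b_{\mu+1},\ldots,b_{k-1}\ge0$. Multiply (\ref{eq:B}), with $\theta=\mu$, by $b_m$ and sum over $m$. For $\mu+1\le i\le k-1$, the coefficients of $\varphi_i(\mu)$ and $x_i$ on the right are, respectively,
\begin{align*}
p_i=\sum_{m>i}b_m+(N-i)b_i-\sum_{m\le i}b_m,\qquad z_i=\sum_{m<i}(i-m)b_m .
\end{align*}
Write $p=p_{\mu+1}$ and $q_i=p-p_i$. Then $q_{\mu+1}=0$, and
\begin{align}
p&=\sum_mb_m+(N-\mu-3)b_{\mu+1}\ge\sum_mb_m, \label{eq:p}\\
q_i-q_{i-1}&=(N-i+1)b_{i-1}-(N-i-2)b_i. \label{eq:dq}
\end{align}

\begin{lemma}
\label{lem:elim}
Let $\lambda_\mu,\ldots,\lambda_{k-1}$ satisfy $0\le\lambda_i\le\lambda_\mu\le p$, and suppose that
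\begin{align}
iq_i-(i-\mu-1)q_{i-1}=\sum_{m<i}b_m+\lambda_\mu-\lambda_{i-1},\qquad\mu+2\le i\le k-1. \label{eq:balance}
\end{align}
Then every symmetric code satisfies a $\mu$-tight inequality
\begin{align}
\sum_mb_m\sum_{i<m}\varphi_i(\mu-1)+\sum_{i=\mu}^{k-1}\lambda_it_i\ge uD-u'E+p\,e_{1,\mu}, \label{eq:elim}
\end{align}
where $u$ and $u'$ do not depend on the code.
\end{lemma}

\noindent{\em Proof.} By (\ref{eq:p}), the right side of (\ref{eq:balance}) lies in $[0,2p]$. Induction on $i$ gives $0\le q_i\le2p/(\mu+1)$, and so $0\le p_i\le p$. Define
\begin{align*}
w=(\mu+1)p-\lambda_\mu,\qquad c_{\mu+1}=(\mu+1)p,\qquad c_{i+1}=w+\lambda_i-\mu p_i\quad(\mu+1\le i\le k-1).
\end{align*}
Since $w\ge\mu p$, all these numbers are nonnegative.

We claim that $ip_i+z_i=\sum_{j=\mu+1}^ic_j$. This is clear for $i=\mu+1$. From $i-1$ to $i$, the left side increases by
\begin{align*}
ip_i-(i-1)p_{i-1}+\sum_{m<i}b_m=(\mu+1)p-\big[iq_i-(i-\mu-1)q_{i-1}\big]-\mu p_{i-1}+\sum_{m<i}b_m,
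\end{align*}
which equals $c_i$ by (\ref{eq:balance}). This proves the claim.

Applying (\ref{eq:T}) with weights $p_i$, and then (\ref{eq:R}) and (\ref{eq:sumt}), we obtain
\begin{align*}
\sum_{i=\mu+1}^{k-1}\big[p_i\varphi_i(\mu)+z_ix_i\big]+\sum_{i=\mu}^{k-1}\lambda_it_i
&\ge\sum_{j=\mu+1}^kc_j\Big(t_{j-1}+\sum_{i=j}^{k-1}x_i\Big)-w\sum_{i=\mu}^{k-1}t_i\\
&\ge\Big(\sum_{j=\mu+1}^kc_j\Big)D-wE+p\,e_{1,\mu}.
\end{align*}
Adding the weighted sum of (\ref{eq:B}) gives (\ref{eq:elim}). Every step is $\mu$-tight, by Lemma \ref{lem:tight} and because the discarded terms $e_{i,j}$ have test value zero. \done

\subsection{Converse Proof of Theorem \ref{thm:all}}

It remains to prove $(F_2)$ for $k\ge4$. We take $\mu=2$ and $b_{k-1}=1$. Given $(b_3,\ldots,b_{k-2})\in[0,1]^{k-4}$, set $a_{k-1}=0$ and $\delta_3=0$, and define
\begin{align}
a_{m-1}&=\frac{b_m+(s-1)a_m}{s}, && m=k-1,\ldots,3, \label{eq:a}\\
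\delta_i&=\frac{(i-4)\delta_{i-1}+b_{i-1}+a_{k-i+1}}{i}, && i=4,\ldots,k-1, \label{eq:delta}\\
b'_{i-1}&=\frac{(N-i-2)b_i+\delta_i}{N-i+1}, && i=4,\ldots,k-1. \nonumber
\end{align}
By induction, $a_m\in[0,1]$ and $\delta_i\in[0,\frac12]$. Since $N-i-2\ge s-1\ge0$, we also have $b'_{i-1}\in[0,1]$. The affine map $b\mapsto b'$ thus sends the cube into itself, and it has a fixed point by Brouwer's theorem. We use this fixed point as our weights. (For $k=4$ there is nothing to choose.) By (\ref{eq:dq}), the weights satisfy $q_i-q_{i-1}=\delta_i$.

Summing (\ref{eq:a}) gives
\begin{align}
\sum_{m>i}b_m=sa_i+\sum_{m>i}a_m,\qquad 2\le i\le k-2. \label{eq:match}
\end{align}
Put $\lambda_i=\sum_{m=2}^{k-1-i}a_m$ for $2\le i\le k-1$. Multiply (\ref{eq:A}) by $a_m$ and sum over $2\le m\le k-2$. Discard the nonnegative terms $t_0$, $t_1$ and $e_{m,k-m}$, whose test values are zero. By (\ref{eq:match}), the result is the $2$-tight inequality
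\begin{align}
\Big[\sum_ma_m\binom m2\Big]\beta\ge\sum_mb_m\sum_{i<m}\varphi_i(1)+\sum_{i=2}^{k-1}\lambda_it_i+\sum_ma_m(mD-E). \label{eq:last}
\end{align}

We check the hypotheses of Lemma \ref{lem:elim}. By (\ref{eq:match}) with $i=2$ and by (\ref{eq:p}),
\begin{align*}
0\le\lambda_i\le\lambda_2\le\sum_ma_m\le\sum_mb_m\le p.
\end{align*}
For $i=4$, condition (\ref{eq:balance}) reads $4\delta_4=b_3+a_{k-3}$, which is (\ref{eq:delta}). From $i-1$ to $i$, the left side of (\ref{eq:balance}) increases by $i\delta_i-(i-4)\delta_{i-1}$, and the right side increases by $b_{i-1}+a_{k-i+1}$. These increments are equal by (\ref{eq:delta}), so (\ref{eq:balance}) holds throughout.

Substituting (\ref{eq:elim}) into (\ref{eq:last}) and discarding $e_{1,2}$ leaves a $2$-tight inequality in $\beta$, $D$ and $E$ alone. The coefficient of $\beta$ is positive, because $a_{k-2}=1/s$. By Lemma \ref{lem:unique}, this inequality is $(F_2)$. \done

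\subsection{Converse Proof of Theorem \ref{thm:six}}

The bounds $E\ge0$, $E\ge D$ and $\binom k2\beta\ge kD-E$ are cut-set bounds \cite{Dimakis}. Together with Theorem \ref{thm:all}, they give every inequality describing $\mathcal C$ for $k\le6$, except $(F_3)$ for $k=6$. Assume from now on that $k=6$.

We first show that
\begin{align}
\varphi_2(1)\ge s\varphi_3(2)+3D-2E+3t_3-e_{1,3}-e_{2,3}. \label{eq:C}
\end{align}
In Lemma \ref{lem:pass}, let $U_1,\ldots,U_6$ be constant. Sum (\ref{eq:credit}) over $j=4,5,6$, and subtract twice (\ref{eq:cost}) with its terms $l\le3$ dropped from the left side. This gives
\begin{align*}
\sum_{l=4}^6\Big[\sum_{j=4}^{l-1}I(S_{l,j};Y_l)-I(W_l;Y_l)\Big]
\ge\sum_{l=7}^N\Big[\sum_{j=4}^6I(S_{l,j};U_l)-2I(W_l;U_l)\Big]+3D-2E.
\end{align*}
Consider the term $l=4+i$ on the left, and let $A=\{4,\ldots,l-1\}$. Since $Y_l$ contains $W_{[3]}$, inequality (\ref{eq:one}) bounds this term by
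\begin{align*}
\varphi_i(1)-I(W_l;W_{[3]}|S_{l,A})=\varphi_i(1)-t_3+e_{i,3}.
\end{align*}
Taking the supremum over the $s$ remaining channels proves (\ref{eq:C}).

We also use (\ref{eq:G}) with $(m,\theta)=(4,2)$, and (\ref{eq:A}) with $m=3$ and $m=2$. After discarding nonnegative terms and using $e_{2,4}\ge e_{2,3}$, these read
\begin{align}
\varphi_2(1)+\varphi_3(1)&\ge\varphi_3(2)+s\varphi_4(2)+4D-2E, \label{eq:G4}\\
3\beta&\ge\varphi_2(1)+s\varphi_3(1)+3D-E, \label{eq:A3}\\
\beta&\ge s\varphi_2(1)+2D-E+t_3+s\,e_{2,3}. \label{eq:A2}
\end{align}
Table \ref{tab:six} lists the test values of modes $3$ and $4$. The entries $\varphi_2(1)$ and $\varphi_3(1)$ for mode $4$ are additional assignments, and all other entries come from (\ref{eq:test}). Substitution shows that (\ref{eq:C})--(\ref{eq:A2}) are $3$-tight.

\begin{table}[ht]
\centering
\caption{Test values for $k=6$.}
\label{tab:six}
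\begin{tabular}{|c|c|c|c|c|c|c|c|c|}
\hline
$\nu$&$\beta$&$D$&$E$&$t_3$&$\varphi_2(1)$&$\varphi_3(1)$&$\varphi_3(2)$&$\varphi_4(2)$\\\hline
$3$&$s^2+3s+6$&$10$&$15$&$1$&$s+3$&$3s+8$&$1$&$4$\\\hline
$4$&$s^3+2s^2+3s+4$&$5$&$6$&$0$&$s^2+2s+3$&$3s^2+5s+7$&$s+2$&$4s+6$\\\hline
\end{tabular}
\end{table}

For a number $b\ge0$ to be chosen, let
\begin{align*}
c=\frac bs+\frac{s-1}{s^2},\qquad a=\frac cs+\frac{s-1}{s^3},\qquad
\lambda=3c+a=\frac{3s+1}{s^2}\,b+\frac{(s-1)(3s+2)}{s^3}.
\end{align*}
Add (\ref{eq:C}), (\ref{eq:G4}), (\ref{eq:A3}) and (\ref{eq:A2}) with weights $c$, $1/s$, $1/s^2$ and $a$. The terms $\varphi_2(1)$ and $\varphi_3(1)$ cancel, and $e_{2,3}$ has the nonnegative coefficient $sa-c$ on the right. We obtain the $3$-tight inequality
\begin{align}
\Big(\frac3{s^2}+a\Big)\beta\ge(1+b)\varphi_3(2)+\varphi_4(2)+\lambda t_3-c\,e_{1,3}+L(D,E), \label{eq:six}
\end{align}
where $L$ is a linear form that does not depend on the code.

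We now apply Lemma \ref{lem:elim} with
\begin{align*}
\mu=3,\qquad (b_4,b_5)=(b,1),\qquad(\lambda_3,\lambda_4,\lambda_5)=(\lambda,0,0).
\end{align*}
Here $p=1+(s+1)b$ and $q_5=(s+2)b-(s-1)$. Condition (\ref{eq:balance}) is the single equation $5q_5=b+\lambda$, whose solution is
\begin{align*}
b=\frac{(s-1)(5s^3+3s+2)}{s(5s^3+9s^2-3s-1)}\ge0 .
\end{align*}
It remains to check that $\lambda\le p$. For $s=1$, we have $b=\lambda=0$. For $s\ge2$, it follows from $(3s+1)/s^2\le s+1$ and
\begin{align*}
s^3-(s-1)(3s+2)=(s-2)(s^2-s-1)\ge0.
\end{align*}
The lemma therefore gives
\begin{align*}
(1+b)\varphi_3(2)+\varphi_4(2)+\lambda t_3\ge uD-u'E+p\,e_{1,3}.
\end{align*}
Substitute this into (\ref{eq:six}). Since $c\le\lambda\le p$, the term in $e_{1,3}$ can be discarded. What remains is a $3$-tight inequality in $\beta$, $D$ and $E$, with a positive coefficient of $\beta$. By Lemma \ref{lem:unique}, it is $(F_3)$. \done

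\section{Conclusion}
\label{sec:concl}

For $k\le6$, no exact-repair code, linear or not, improves on cascade codes with space-sharing. For larger $k$, the same holds on segments $1$, $2$, $k-2$ and $k-1$, for all $n$ and $d$.

This falls short of the full conjecture of \cite{Cascade}: we do not prove $(F_\mu)$ for $3\le\mu\le k-3$ when $k\ge7$ and $d>k$. For segment $\mu$, our method needs a tight form of (\ref{eq:G}) for small $m$ at every level $\theta=1,\ldots,\mu$. Inequalities (\ref{eq:A}) and (\ref{eq:B}) provide it at the lowest and the highest level, which is all that segment $2$ requires. Inequality (\ref{eq:C}) handles the one further case needed for $k=6$. Extending the method would require correction terms at the intermediate levels that can still be combined with nonnegative weights.

\end{document}
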